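\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\OPT}{\textsf{OPT}\xspace}
\newcommand{\Over}{\textsf{Overbooking}\xspace}
\newcommand{\Exh}{\textsf{Exhaust}\xspace}
\newcommand{\Lab}{\textsf{Label}\xspace}
\newcommand{\Refine}{\textsf{Refine}\xspace}
\newcommand{\Fast}{\textsf{BlockSearch}\xspace}
\newcommand{\Slow}{\textsf{CandidateSearch}\xspace}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\core}{core}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\title{Dependency-Aware Caching with Bypassing,\\ in Polynomial Time and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dependency-aware caching, the items form a directed acyclic graph, and an item may be cached only together with all its descendants.
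We study the variant with bypassing, in which every fetch and every bypassed request costs $1$.
For a cache of size $k$, Dallot, Jafari Fesharaki, Pacut and Schmid gave a randomized $O(\sqrt{k\log k})$-competitive algorithm against the oblivious adversary.

First, for every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that is $O(k^{1/4+\varepsilon})$-competitive on every dependency graph.
Assuming the Hypergraph Dense versus Random conjecture, the exponent $1/4$ is optimal among polynomial-time algorithms with a polynomially bounded additive term.

Second, we give a randomized $O(k^{1/5}\log k)$-competitive algorithm with no limit on its running time.
Under the same conjecture, the competitive ratios attainable with and without a time limit therefore differ by a polynomial factor.
\end{abstract}

\section{Introduction}

In some caches, an item is usable only in the presence of certain other items.
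Dallot et al.~\cite{Dallot} model this by a directed acyclic graph (DAG) and require the cache to contain all descendants of each cached item.
When every requested item has to be fetched, they obtain the ratio $O(\log k)$ of classic randomized paging.
When a request may instead be \emph{bypassed} at unit cost, their guarantee is $O(\sqrt{k\log k})$.
We ask how much harder the second problem really is.

The difficulty lies in what a request tells us.
Without bypassing, a request proves that the optimal offline algorithm holds the item and all its dependencies.
With bypassing, the offline algorithm can escape this conclusion for a price of $1$, however many dependencies there are.
It therefore profits from leaving out a large set of items that are all needed by the same few requests.
An online algorithm has to discover such a set, and pays for each one that it tries.

We show that this task can be solved in polynomial time with ratio $O(k^{1/4+\varepsilon})$, and that the exponent is optimal for efficient algorithms under a known hardness conjecture.
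We also show that the obstacle at $1/4$ is computational: with unlimited time, the exponent drops to at most $1/5$.

\subsection{Motivation: Caching Forwarding Rules}

A network switch holds only part of its rule table in fast memory and sends the remaining packets to a controller~\cite{CacheFlow}.
A cached rule forwards packets correctly only if the overlapping rules of higher priority are also accounted for.
These overlaps give the dependencies, and a detour to the controller is a bypass.
Prefix rules on one field lead to trees~\cite{TreeCaching}, whereas rules on several fields lead to more general DAGs.
The application thus calls for both general DAGs and bypassing.

\subsection{Related Work}

Classic paging has deterministic ratio $k$~\cite{ST} and randomized ratio $\Theta(\log k)$~\cite{Fiat}.
Without dependencies, bypassing does not change these orders of growth~\cite{Epstein}.
Bienkowski et al.~\cite{TreeCaching} introduced caching with tree dependencies and bypassing, in a model that also covers rule updates.
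Their deterministic algorithm is $O(k\cdot h)$-competitive on trees of height $h$.
The work closest to ours is that of Dallot et al.~\cite{Dallot}.
To our knowledge, their ratio $O(\sqrt{k\log k})$ is the best published bound for DAGs with bypassing.
We keep their idea of admitting just one missing dependency per bypassed request.

The offline task of choosing a given number of sets, out of $m$, with the smallest union is known as Minimum $k$-Union.
Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{CDM} gave an $O(m^{1/4+\varepsilon})$-approximation based on the log-density method of Bhaskara et al.~\cite{BCCFV}.
They also stated the conjecture and identified the hard instances behind our lower bound.
Our polynomial-time algorithm borrows their alternation of ``hair'' steps, which shrink a set, and ``backbone'' steps, which grow it.
However, an offline algorithm can inspect polynomially many sets for free, against an input that it knows.
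We need a different implementation and analysis of these steps, and we do not use their approximation theorem.

We also use multiplicative weights~\cite{LW}, in particular the entropy regularization of marginals from Component Hedge~\cite{KWK}.
Lower bounds that apply only to efficient online algorithms have appeared before, for instance for online set cover~\cite{Korman}.

\subsection{Contributions}

All results concern the unit-cost bypassing model of~\cite{Dallot} and the oblivious adversary.
Both upper bounds are unconditional and hold for every DAG.

First, for every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(k^{1/4+\varepsilon})$-competitive algorithm (Theorem~\ref{thm:fast}).
Its main tool tests many sets of items online at a cost only logarithmic in their number.

We match the exponent with a conditional lower bound (Theorem~\ref{thm:lb}).
Under the Hypergraph Dense versus Random conjecture, no polynomial-time algorithm with a polynomially bounded additive term is $O(k^{1/4-\varepsilon})$-competitive, even on DAGs with two layers.

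Finally, we give a randomized $O(k^{1/5}\log k)$-competitive algorithm that uses exhaustive search (Theorem~\ref{thm:slow}).
We do not claim that the exponent $1/5$ is optimal.

\section{Organization}

Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:frame} reduces caching to a search problem and develops two procedures shared by our algorithms.
Section~\ref{sec:fast} contains the upper and lower bounds for polynomial time.
Section~\ref{sec:slow} treats unlimited running time.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model}

We are given a cache size $k\ge2$ and a finite DAG $G$ whose nodes are the items.
Let $T(v)$ consist of $v$ and all items reachable from $v$; we assume $|T(v)|\le k$.
A set is \emph{closed} if it contains $T(v)$ whenever it contains $v$.
The cache is initially empty and must always be a closed set of at most $k$ items.
On a request to $v$, an algorithm may change its cache, paying $1$ per fetched item.
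If $v$ is then not cached, the request is bypassed at cost $1$.

An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\OPT+b$ on every fixed request sequence.
Here \OPT denotes an optimal offline algorithm and its cost, and $b$ does not depend on the sequence.
The algorithm is \emph{efficient} if its expected running time is polynomial in $|G|$ and the number of requests, and $b$ is polynomial in $|G|$.
The condition on $b$ prevents an algorithm from hiding an exponential computation in a long, uncharged prefix of the input.

\subsection{Notation}

Fix a total order $\tau$ in which every item comes after its dependencies.
An item $v$ \emph{hits} a set $Z$ if $T(v)\cap Z\ne\emptyset$, and it hits an item $u$ if $u\in T(v)$.
A subset $Y$ of a closed set $X$ is an \emph{upper set} of $X$ if $X\setminus Y$ is closed.
In that case, the items of $X$ that hit $Y$ are exactly the items of $Y$.

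The members of a multiset $F$ of items, counted with multiplicity, are its \emph{occurrences}.
Let $N_F(Z)$ be the number of occurrences that hit $Z$.
Given an integer \emph{threshold} $\theta\ge1$, put
\[
\gamma_F(Z)=N_F(Z)-\theta|Z|.
\]
This function is submodular, so it has a unique largest minimizer among the subsets of any set $Y$.
We call this minimizer $\core_F(Y)$ and omit $F$ when it is clear.
It can be found by a minimum cut computation~\cite{Picard}.
Informally, the core is the part of $Y$ that has been cheap to leave out of the cache.

\begin{lemma}
\label{lem:core}
Cores have the following properties.
\begin{enumerate}
\item If $Y\subseteq Y'$ and $F\supseteq F'$, then $\core_F(Y)\subseteq\core_{F'}(Y')$.
\item $N_F(\core(Y))\le\theta|\core(Y)|$.
\item If $\core(I)=\emptyset$, then $N_F(Z)\ge\theta|Z|$ for all $Z\subseteq I$. This applies to $I=Y\setminus\core(Y)$.
\item If $Y$ is an upper set of $X$, then so is $\core(Y)$.
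\end{enumerate}
\end{lemma}

\begin{proof}
For (1), call the two cores $C$ and $C'$.
By submodularity, by $F\supseteq F'$, and by the optimality of $C$,
\[
\gamma_{F'}(C\cup C')-\gamma_{F'}(C')\le\gamma_{F'}(C)-\gamma_{F'}(C\cap C')\le\gamma_F(C)-\gamma_F(C\cap C')\le0.
\]
As $C'$ is the largest minimizer within $Y'$, we get $C\subseteq C'$.
Claim (2) and the first part of (3) follow from $\gamma_F(\emptyset)=0$.
By (1), the core of $Y\setminus\core(Y)$ lies in $\core(Y)$, so it is empty.
For (4), adding to a set an ancestor of one of its items does not change $N_F$, and hence decreases $\gamma_F$.
\end{proof}

\section{From Caching with Bypassing to Searching}
\label{sec:frame}

\subsection{The Randomized Algorithm \Over}

The algorithm keeps a closed set $W$, the \emph{virtual cache}, which is initially empty and may exceed $k$ items.
The real cache is always a subset of $W$.
When $W$ is too large, a subroutine called a \emph{search} manages the real cache and looks for items to remove from $W$.
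\begin{enumerate}
\item On a request to $v\notin W$, bypass it and add to $W$ the item of $T(v)\setminus W$ with minimum $\tau$.
\item While $|W|\le k$, keep the real cache equal to $W$.
\item If $|W|=k+\xi$ with $\xi\ge1$ and no search is running, start a search with \emph{ground set} $X=W$ and \emph{scale} $c=\lceil\xi/2\rceil$.
The search sees and serves those requests whose item is in $W$ on arrival.
\item If $|W|$ reaches $k+2\xi$, abort the search. A new one starts by rule (3).
\item If the search finishes, it returns a set $E\subseteq X$.
Compute $\core_X(E)$ with threshold $16$, and remove all items that hit this core from $W$ and from the real cache.
\end{enumerate}
Whenever $c\ge k/8$, we let the search return $E=X$ at once; note that then $|X|\le10c$.
All other searches have $\xi<k/4$, so $|W|\le2k$ at all times.
Writing $n=|X|$, during a search we have
\begin{equation}
\label{eq:sizes}
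c\le n\le2k,\qquad |W\setminus X|<2c,\qquad |W|<k+4c.
\end{equation}

\begin{definition}
A \emph{candidate} is an upper set of $X$ with exactly $c$ items.
It is \emph{quiet} if fewer than $c$ of the requests seen by the search hit it.
The \emph{cost} of a search is the number of its evictions and bypasses.
A search procedure is a \emph{$\rho$-search} if, on every request sequence,
\begin{itemize}
\item its expected cost is at most $\rho c$, whether or not it finishes;
\item its finishing time and its output $E$ do not depend on its random choices;
\item if it finishes, then $|E|\le\rho c$, and $|E\cap H|\ge c/8$ for every quiet candidate $H$.
\end{itemize}
\end{definition}

\subsection{Bounding the Competitive Ratio}

\begin{lemma}
\label{lem:reduction}
With a $\rho$-search, where $\rho\ge1$, the expected cost of \Over is $O(\rho)\cdot(\OPT+k)$.
\end{lemma}

\begin{proof}
The evolution of $W$ is determined by the request sequence.
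Let $\Phi$ be the number of items of $W$ outside the cache of \OPT.
It grows by at most $1$ when \OPT evicts an item.
It grows under rule (1) only if \OPT bypasses the request, since otherwise \OPT holds all of $T(v)$.
As \OPT evicts no more often than it fetches, the total increase of $\Phi$ is at most \OPT.

Consider a finished search during which \OPT pays at most $c-1$.
At least $\xi-(c-1)\ge c$ items of $X$ stay outside the cache of \OPT throughout the search, and they form an upper set.
The $c$ of them with maximum $\tau$ form a candidate $H$.
It is quiet, because \OPT bypasses every request that hits it.
Let $Z=(H\cap E)\setminus\core_X(E)$.
Lemma~\ref{lem:core}(3) gives $16|Z|\le N_X(Z)\le N_X(H)=c$.
Thus rule (5) removes at least $c/8-c/16$ items of $H$, and $\Phi$ drops by at least $c/16$.
In particular, a search that finishes without any request shrinks $W$, so only $O(k)$ searches run between two requests.

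During every other finished search, \OPT pays at least $c$.
The scales of the finished searches hence sum to at most $17\,\OPT$.
An aborted search is followed by one with twice the value of $\xi$.
So the scales in a run of aborted searches, together with the scale $c$ of the search that follows the run, sum to at most $4c$.
Allowing for one unfinished search at the end, all scales sum to $O(\OPT+k)$.

Consequently, both the expected cost of all searches and the number of removals under rule (5) are $O(\rho)\cdot(\OPT+k)$.
The number of bypasses under rule (1) is at most the number of removals plus $2k$.
The number of fetches is at most the number of evictions plus $k$.
\end{proof}

\subsection{Rounds}

Our searches serve requests in \emph{rounds}.
The input of a round is a finite family of sets $Y_i\subseteq X$, each of size at most $c$, with weights $w_i\ge0$.
The round keeps a multiset $F$, to which it adds every request that it sees.
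There are two kinds of rounds.
\begin{itemize}
\item In a \emph{fine} round, all $Y_i$ are upper sets, $\theta=1$, and $F$ is initially empty.
\item In a \emph{coarse} round, the sets $Y_i$ and the threshold $\theta$ are arbitrary.
Initially, $F$ holds one dummy occurrence of each item of $X$.
The dummies account for the cost of evicting ancestors.
\end{itemize}
For $u\in X$, define
\[
x_u=\sum_{i:\,u\in Y_i}w_i,\qquad \tilde x_u=\sum_{i:\,u\in\core_F(Y_i)}w_i.
\]
We require $\sum_u\min\{1,x_u\}\le256c$.
The round ends, possibly before seeing any request, as soon as
\begin{equation}
\label{eq:end}
\sum_{u\in X}\min\{1,\tilde x_u\}<16c.
\end{equation}
This rule is deterministic.
A request that ends the round is handled without changing the cache.

The other requests are handled with the help of a \emph{sample} $S$.
This is a union of sets $Y_i$, each included independently with probability $\min\{1,w_i\}$.
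After adding the request to $F$, we keep the current sample if there is one and $|\core_F(S)|\ge4c$.
Otherwise we draw fresh samples until this inequality holds.
We then cache exactly those items of $W$ that do not hit $\core_F(S)$.
They form a closed set, which has at most $k$ items by~\eqref{eq:sizes}.

\begin{lemma}
\label{lem:round}
The expected cost of a round, complete or not, is $O(\theta c)$.
\end{lemma}

\begin{proof}
Consider one sample $S$, and let $A=\core_F(S)$.
Adopting $S$ causes at most $N_X(A)+2c$ evictions.
We have $N_X(A)\le\theta|A|$, by Lemma~\ref{lem:core}(4) in a fine round and by Lemma~\ref{lem:core}(2) in a coarse round.
While $S$ is kept, $A$ only shrinks, so there are no further evictions.

The value $\min_{Z\subseteq S}\gamma_F(Z)$ lies in $[-\theta|S|,0]$ and never decreases.
A bypassed request hits the updated minimizer $A$, so it raises this value by at least $1$.
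Altogether, the sample costs at most $2\theta|S|+2c$, and $\E|S|\le256c$.

It remains to count the samples.
Take $F$ as it is after the last request that does not end the round; if there is no such request, no sample is drawn.
This multiset is not random.
For a fresh sample $S$, let $V$ be the size of the union of the sets $\core_F(Y_i)$ over the included indices.
By Lemma~\ref{lem:core}(1), the sample is never replaced if $V\ge4c$.
Since~\eqref{eq:end} fails,
\[
\E V\ge\sum_u\bigl(1-e^{-\min\{1,\tilde x_u\}}\bigr)\ge\frac12\sum_u\min\{1,\tilde x_u\}\ge8c.
\]
Let $V_i$ be the size of the same union with index $i$ left out.
Then $0\le V-V_i\le c$ and $\sum_i(V-V_i)\le V$.
The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} gives $\operatorname{Var}V\le\sum_i\E(V-V_i)^2\le c\,\E V$.
By Chebyshev's inequality, $\Pr[V<4c]\le4c/\E V\le1/2$.
Hence the $j$-th sample is drawn with probability at most $2^{1-j}$, and this event is independent of its content.
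Summing over $j$ proves the claim.
\end{proof}

\subsection{The Procedure \Exh}

The procedure \Exh receives a family $\mathcal Y$ of subsets of $X$, each of size at most $c$, and an integer $L\ge1$.
It plays rounds until every part of every set has been hit often, apart from a few exceptional items.
Its rounds are either all coarse, with a common threshold $\theta$, or all fine.
In the fine case, the members of $\mathcal Y$ must be upper sets.
On an empty family it does nothing.

For each $Y\in\mathcal Y$ and $u\in Y$, it keeps a \emph{load} $\lambda_Y(u)$, initially $0$.
It also keeps a number $p$, initially $1/|\mathcal Y|$.
Define
\[
Y^j=\{u\in Y:\lambda_Y(u)\le j\},\qquad
x_u=p\sum_{Y\ni u}2^{-\lambda_Y(u)},\qquad
\varphi=\sum_{u\in X}\frac{x_u}{1+x_u}.
\]
The procedure repeatedly applies the first of the following rules that fits.
\begin{enumerate}
\item If $\varphi>32c$, play a round on the sets $Y^j$, for $Y\in\mathcal Y$ and $j\ge0$, with weights $p\,2^{-j-1}$.
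Equal sets are merged and their weights added, so the family is finite and the two definitions of $x_u$ agree.
After the round, simultaneously increment all loads $\lambda_Y(u)$ with $u\notin\core_F(Y^{\lambda_Y(u)})$.
\item If $p<2^L$, double $p$.
\item Stop. An item $u$ is \emph{exceptional} if $\lambda_Y(u)<L$ for some $Y\ni u$.
\end{enumerate}
Initially $\varphi\le c$.
Rule (1) does not increase $\varphi$, and rule (2) at most doubles it.
Hence $\varphi\le64c$ and $\sum_u\min\{1,x_u\}\le128c$ at all times.
Rule (1) replaces $Y^j$ by $Y^{j-1}\cup\core_F(Y^j)$, so in the fine case these sets remain upper sets.
All rounds are therefore valid.

\begin{lemma}
\label{lem:exhaust}
\Exh plays $J=O(L+\log|\mathcal Y|)$ rounds. If it stops, the following hold.
\begin{enumerate}
\item At most $64c$ items are exceptional.
\item For each $Y\in\mathcal Y$, we can assign to every non-exceptional $u\in Y$ a set of $\theta L$ occurrences from these rounds that hit $u$, so that distinct items of $Y$ get disjoint sets.
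\item A quiet candidate is hit by fewer than $c$ of the occurrences in the fine case, and by fewer than $(J+1)c$ in the coarse case.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi=\sum_u\ln(1+x_u)\ge0$.
Initially $\Psi\le c$.
There are at most $L+\lceil\log_2|\mathcal Y|\rceil$ doublings, and each raises $\Psi$ by at most $\varphi\le32c$.

Now consider a round.
If the load $\lambda_Y(u)$ is not incremented, then $u\in\core_F(Y^j)$ for all $j\ge\lambda_Y(u)$, by Lemma~\ref{lem:core}(1).
These sets contribute $p\,2^{-\lambda_Y(u)}$ to $\tilde x_u$.
The new value of $x_u$ thus satisfies $x_u'\le(x_u+\tilde x_u)/2$.
Using $\tilde x_u\le x_u$ and~\eqref{eq:end}, the potential drops by at least
\[
\sum_u\frac{x_u-x'_u}{1+x_u}\ge\frac12\Bigl(\varphi-\sum_u\min\{1,\tilde x_u\}\Bigr)\ge8c.
\]
This bounds $J$.
At the end, $\varphi\le32c$ and every exceptional item has $x_u\ge1$, which gives (1).

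For (2), let $I$ be the set of items whose load in $Y$ is incremented after a given round.
Suppose $C=\core_F(I)$ is nonempty.
Let $u\in C$ have the largest load $j$ before the increment.
Then $C=\core_F(C)\subseteq\core_F(Y^j)$, contradicting $u\in I$.
So the core of $I$ is empty, and $N_F(Z)\ge\theta|Z\cap I|$ for all $Z$ by Lemma~\ref{lem:core}(3).
Summing over the rounds, every set $Z\subseteq Y$ of non-exceptional items is hit by at least $\theta L|Z|$ occurrences.
Hall's theorem gives the assignment.

For (3), exactly $c$ dummies of each coarse round hit a given candidate.
\end{proof}

\section{Dependency-Aware Caching in Polynomial Time}
\label{sec:fast}

Fix $0<\varepsilon\le1$ and put $r=(768k)^{1/(4-\varepsilon)}$.
Constants in this section may depend on $\varepsilon$.
We assume that $k$ is large enough in terms of $\varepsilon$; in particular, $r\ge16$ and $r^\varepsilon\ge8$.
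For bounded $k$, returning $X$ at once is already an $O(1)$-search.

\subsection{The Procedure \Fast}

A \emph{packing} is a family of disjoint subsets of $X$, called \emph{blocks}, each of size at most $c$.
A \emph{labeling} gives labels to some items of $X$, and a \emph{class} is a nonempty set consisting of all items with one label.
For a labeling $g$, let $g[Z]$ be the union of the classes that meet $Z$.

The subroutine \Lab receives a list of $k^{O(1/\varepsilon)}$ packings.
With $Q=\lceil r\ln^2k\rceil$, it runs the coarse version of \Exh on all their blocks, using $L=1$ and $\theta=\lceil Q\ln(2nQ)\rceil$.
It then converts the assigned occurrences into labelings as follows.

\begin{lemma}
\label{lem:label}
\Lab has expected cost $O(cr\log^4k)$.
For each packing, it can compute in polynomial time $Q$ labelings of the non-exceptional items of the packing, each injective on every block.
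For every quiet candidate $H$, one of these labelings uses at most $c/r$ labels on $H$.
\end{lemma}

\begin{proof}
There are $J=O(\log k)$ rounds and $\theta=O(r\log^3k)$, so Lemma~\ref{lem:round} bounds the cost.
Fix a packing.
By Lemma~\ref{lem:exhaust}(2), each of its non-exceptional items gets $\theta$ occurrences, which we find by bipartite matching.
Color the occurrences with $Q$ colors so that every such item gets all colors.
In a uniformly random coloring, the expected number of missing item--color pairs is at most $nQe^{-\theta/Q}\le1/2$.
The method of conditional expectations therefore finds a suitable coloring deterministically.

For each color, label every item by one of its occurrences of that color.
This is injective on each block.
The labels of items of $H$ are occurrences that hit $H$.
By Lemma~\ref{lem:exhaust}(3), some color has at most $(J+1)c/Q\le c/r$ such occurrences.
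\end{proof}

To \emph{pack a set $U$ along a labeling $g$}, discard the unlabeled items and split the rest into their classes.
Cut each part of size $s>c$ into $\lceil s/c\rceil$ pieces of size at most $c$.
Then repeatedly merge two parts of total size at most $c$.
At most one resulting block has size at most $c/2$, so there are at most $2|U|/c+1$ blocks.

\Fast proceeds as follows.
\begin{enumerate}
\item Pack $X$ along the constant labeling and call \Lab. This gives $Q$ labelings $g_0$.
\item Pack $X$ along each $g_0$, and call \Lab once on these packings. This gives $Q$ labelings $g_1$ for each $g_0$.
\item For each of the $Q^2$ pairs $(g_0,g_1)$, create a list containing $X$ and the classes of $g_0$.
\item Repeat the following $\lceil5/\varepsilon\rceil+1$ times.
For each pair, pack every set of its list along $g_0$ and along $g_1$.
Call \Lab once on all these packings.
For every class $Z$ of every resulting labeling, add $Z$, $g_0[Z]$ and $g_1[Z]$ to the list of the pair.
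\item Return the set $E$ of items that were exceptional in some call.
\end{enumerate}
An iteration multiplies the length of a list by at most $1+6Qn$.
Hence each call receives $k^{O(1/\varepsilon)}$ packings, as required.

\subsection{Proof for the Competitiveness of \Fast}

We show that if a quiet candidate mostly avoids $E$, then some listed set contains more items of this candidate than it has items.

\begin{lemma}
\label{lem:fast}
If \Fast finishes, then $|E\cap H|\ge c/8$ for every quiet candidate $H$.
\end{lemma}

\begin{proof}
Suppose that $H$ is quiet and $|E\cap H|<c/8$.
Define
\[
\Delta=\frac{3n}{c},\qquad \alpha=\frac{6n}{c^2},\qquad \beta=\frac{r^2}{8c}.
\]
Since $r^{4-\varepsilon}\ge384n$, we have
\begin{equation}
\label{eq:ab}
\alpha\le\beta^2r^{-\varepsilon}.
\end{equation}

\paragraph{Two labelings.}
By Lemma~\ref{lem:label}, we can fix a pair $(g_0,g_1)$ in which each labeling uses at most $c/r$ labels on $H$.
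In particular, $c/r\ge1$.
A class has at most one item per block, so the classes of both labelings have size at most $2n/c+1\le\Delta$.
In step (2), a class of $g_0$ meets at most $\lceil\Delta/c\rceil$ blocks.
It therefore shares at most $\alpha+1$ items with any class of $g_1$.

Start from $H\setminus E$.
While some class of $g_0$ or $g_1$ contains at least one but fewer than $r/8$ of the remaining items, delete these items.
At most $2c/r$ classes are involved, each at most once, so we delete at most $c/4$ items.
The remaining set $H^*$ has at least $c/4$ items.
Every class of $g_0$ or $g_1$ that meets $H^*$ contains at least $r/8$ of its items.
No item of $H^*$ is ever exceptional.

\paragraph{One step.}
Suppose that the items of a set $Z$ lie in distinct classes of $g_i$, that $|Z|\le a$ and $|Z\cap H^*|\ge b>0$, and that $U=g_i[Z]$ is in the list.
Then $|U|\le a\Delta$ and $|U\cap H^*|\ge br/8$.
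The next iteration packs $U$ along $g_{1-i}$ into at most $\alpha a+1$ blocks.
One of the resulting labelings uses at most $c/r$ labels on $H$.
It therefore has a class $Z'$ with
\begin{equation}
\label{eq:step}
|Z'|\le\alpha a+1,\qquad |Z'\cap H^*|\ge\beta b.
\end{equation}
Each class of $g_{1-i}$ meets $U$ in at most $\min\{\Delta,(\alpha+1)a\}$ items.
Thus, if
\begin{equation}
\label{eq:uncut}
\min\{\Delta,(\alpha+1)a\}\le c,
\end{equation}
no class is cut in the packing.
As $Z'$ has at most one item per block, its items then lie in distinct classes of $g_{1-i}$, and we can repeat the step with $Z'$.

\paragraph{Case 1: $\alpha\le1/2$.}
Here $\Delta=\alpha c/2\le c$, so~\eqref{eq:uncut} always holds.
The first iteration packs $X$ along $g_1$.
This yields a class $Z_1$ with $|Z_1|\le\Delta$ and $|Z_1\cap H^*|\ge r/4$, whose items lie in distinct classes of $g_1$.
By~\eqref{eq:step} and induction, iteration $j$ yields a set $Z_j$ with
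\[
b_j:=\beta^{j-1}r/4\le|Z_j\cap H^*|\le|Z_j|\le\alpha^{j-1}\Delta+2.
\]
By~\eqref{eq:ab},
\[
\alpha^{j-1}\Delta=\frac{\alpha^jr^2}{16\beta}\le\frac{\beta^{2j-1}r^2}{16}\,r^{-j\varepsilon}=b_jb_{j+1}r^{-j\varepsilon}.
\]
So $b_j\ge4$ implies $b_{j+1}\ge r^{j\varepsilon}/2\ge4$.
Since $b_1\ge4$, this applies in every iteration.
For $j=\lceil5/\varepsilon\rceil$ we get $|Z_{j+1}|\ge r^5/2>n$, a contradiction.

\paragraph{Case 2: $\alpha>1/2$.}
Now~\eqref{eq:ab} gives $\alpha+1\le3\alpha\le\beta^2$ and $\beta^2\ge r^\varepsilon/2\ge r^{\varepsilon/2}$.
Let $t\ge1$ be the least integer with $\beta^t>2c/r$.
Then $\beta^{t-1}\le2c/r$, so $\beta^t\le r/4$ and $t\le4/\varepsilon$.

Start with $Z_0=\{u\}$ for some $u\in H^*$; the set $g_0[Z_0]$ is in the initial list.
Applying~\eqref{eq:step} repeatedly gives sets $Z_1,\dots,Z_t$ with
\[
|Z_j|\le(\alpha+1)^j\le\beta^{2j},\qquad |Z_j\cap H^*|\ge\beta^j.
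\]
For this we need~\eqref{eq:uncut} in the first $t-1$ steps only.
It holds there because
\[
(\alpha+1)^{t-1}\le(2c/r)^2=c/(2\beta)\le c.
\]
Iteration $t+1$ packs $Z_t$ itself.
Some resulting class contains at least $z=\beta^tr/c>2$ items of $H^*$.
Its size is at most the number of blocks, which is at most $2\beta^{2t}/c+1\le z/2+1<z$.
This is again a contradiction.
\end{proof}

\begin{theorem}
\label{thm:fast}
For every fixed $\varepsilon>0$, dependency-aware caching with bypassing has an efficient randomized algorithm that is $O(k^{1/4+\varepsilon})$-competitive against the oblivious adversary on every DAG.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$.
\Fast calls \Lab $O(1/\varepsilon)$ times, and it uses randomness only for the samples inside rounds.
By Lemmas~\ref{lem:exhaust}, \ref{lem:label} and~\ref{lem:fast}, it is an $O(r\log^4k)$-search.
Since $1/(4-\varepsilon)\le1/4+\varepsilon/12$, Lemma~\ref{lem:reduction} gives the claimed ratio, with an additive term polynomial in $k$.
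Each request causes $k^{O(1/\varepsilon)}$ cut, matching and coloring computations in expectation.
\end{proof}

\subsection{A Lower Bound for Efficient Algorithms}

We use the following consequence of the Hypergraph Dense versus Random conjecture~\cite[Conjecture~1.5]{CDM}, read as a statement about randomized algorithms.
It corresponds to log-density $1$ and a planted set of $\sqrt n$ vertices.
In this subsection, $n$ denotes the number of vertices.

\begin{conjecture}
\label{conj}
For all constants $d\ge3$ and $0<\delta<1/2$, no randomized polynomial-time algorithm distinguishes with probability $1-o(1)$ between the following $d$-uniform hypergraphs on $n$ vertices.
\begin{itemize}
\item \emph{Random:} each hyperedge is present independently with probability $n^{2-d}$.
\item \emph{Dense:} the hypergraph is arbitrary, but some set of at most $\sqrt n$ vertices contains at least $n^{1-\delta}$ hyperedges.
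\end{itemize}
\end{conjecture}

Evidence for the conjecture includes Sherali--Adams integrality gaps~\cite{CDM} and lower bounds against low-degree polynomial tests~\cite{DMW}.

\begin{theorem}
\label{thm:lb}
Assume Conjecture~\ref{conj}.
Then for no $\varepsilon>0$ is there an efficient randomized $O(k^{1/4-\varepsilon})$-competitive algorithm for dependency-aware caching with bypassing, even on DAGs with two layers.
\end{theorem}

\begin{proof}
Suppose there is one, where without loss of generality $\varepsilon<1/4$.
Put $\delta=\varepsilon$, $d=1+\lceil3/\delta\rceil$ and $C=\lceil n^{1-\delta}\rceil$.
Let the given hypergraph have $m$ hyperedges.
If $m>n^2$, we answer ``dense''; in the random case this happens with probability $o(1)$.

Otherwise, create one item per vertex and one per hyperedge.
Each vertex depends on the hyperedges that contain it.
Let $k=m+n-C$, so that $m+1\le k\le2n^2$ for large $n$.
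The request sequence consists of $M$ passes, each of which requests every vertex once.

In the dense case, an offline algorithm can leave out the at most $\sqrt n$ special vertices and $C$ hyperedges inside them, and cache everything else.
So $\OPT\le k+M\sqrt n$.
If $M$ is a sufficiently large polynomial in $n$, the online algorithm has expected cost $O(Mn^{1-2\varepsilon})=o(MC)$, including its additive term.
By Markov's inequality, it pays less than $MC/2$ with probability $1-o(1)$.

In the random case, the probability that some set of $1\le s\le C$ vertices contains $s$ hyperedges is at most
\[
\sum_{s=1}^{C}n^s\binom{s^d}{s}n^{(2-d)s}\le\sum_{s\ge1}\bigl(e\,2^{d-1}n^{2-\delta(d-1)}\bigr)^s=o(1).
\]
Suppose there is no such set.
Every cache omits at least $C$ items, and an omitted hyperedge forces all its vertices to be omitted.
Hence every cache omits at least $C/2$ vertices.
Each vertex omitted at the start of a pass is fetched or bypassed during that pass.
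So every algorithm pays at least $MC/2$.

Simulating the algorithm and comparing its cost with $MC/2$ thus distinguishes the two cases.
Stopping the simulation at $n$ times the bound on its expected running time adds only $o(1)$ to the error.
\end{proof}

\section{Dependency-Aware Caching without a Time Limit}
\label{sec:slow}

With unlimited time, we can enumerate the candidates and use only fine rounds.
This brings two gains.
We obtain classes that are a factor $r$ larger than before, and we can afford to test $k^{O(r)}$ sets.
In this section,
\[
r=\lceil30k^{1/5}\rceil,\qquad s=\lceil40r(\ln n+3)\rceil.
\]

\subsection{The Procedure \Slow}

\paragraph{First stage.}
For a distribution $\mu$ over candidates and an item $v$, let $y_v=\Pr_{Y\sim\mu}[v\text{ hits }Y]$.
For $u\in X$, this is the probability that $u\in Y$, so $\sum_{u\in X}y_u=c$.
Each item $v\in W$ has a \emph{loss} $\Lambda_v$.
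It is $0$ when the search starts, or when $v$ joins $W$.
For $t=1,\dots,s$, we do the following.
\begin{enumerate}
\item Choose $\mu$ to minimize $R(\mu)=\sum_{v\in W}(\Lambda_vy_v+y_v\ln y_v)$, where $0\ln0=0$.
\item Play a fine round on the candidates $Y$ with weights $256\mu(Y)$.
Let $F_t$ be its final multiset.
An item is \emph{popular} if it occurs at least $r$ times in $F_t$.
\item For each candidate $Y$, match the items of $Y\setminus\core_{F_t}(Y)$ to distinct occurrences that hit them.
This is possible by Lemma~\ref{lem:core}(3) and Hall's theorem.
Let $z_u$ be the probability, for $Y\sim\mu$, that $u$ lies in $Y$ and is matched to an occurrence of a popular item.
Put
\[
E_t=\{u\in X:y_u\ge1/256\},\qquad P_t=\{u\in X:y_u\ge c/(8n),\ z_u\ge y_u/2\}.
\]
\item For every $v$ that was in $W$ when the round started, increase $\Lambda_v$ by
\[
\ell_v=\frac12\,\mathbf 1[v\in F_t]+\frac1{4r}\,\mathbf 1[v\in E_t\cup P_t].
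\]
\end{enumerate}

\begin{lemma}
\label{lem:classes}
The set $P_t$ can be partitioned into classes of size at most $17nr/c$ so that every set $H\subseteq X$ meets at most $2N_{F_t}(H)/r$ classes.
\end{lemma}

\begin{proof}
Let a popular item $v$ occur $m_v$ times, and let $z_{uv}$ be the probability that $u$ is matched to one of these occurrences.
Then $\sum_uz_{uv}\le m_v$.
Every $u\in P_t$ has $z_u\ge c/(16n)$.
So the numbers $z_{uv}/z_u$ fractionally assign each $u\in P_t$ to popular items that hit it, and $v$ receives at most $Km_v$, where $K=\lceil16n/c\rceil\le17n/c$.
By the integrality of flows, there is an integral assignment with the same bounds.
Split the items assigned to $v$ into at most $\lceil m_v/r\rceil\le2m_v/r$ classes of size at most $Kr$.
If $H$ meets one of them, then all $m_v$ occurrences of $v$ hit $H$.
\end{proof}

\paragraph{Second stage.}
Fix such a partition for each $t$.
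Let $\mathcal U_0$ be the list of all unions of at most $r$ classes from the same partition.
The subroutine \Refine transforms a list $\mathcal U$ as follows.
\begin{enumerate}
\item For each $U\in\mathcal U$ and each integer $1\le m\le c$, cover $U$ greedily: while some candidate contains at least $m/2$ uncovered items of $U$, pick it.
The newly covered items form its \emph{piece}.
The pair $(U,m)$ has at most $2|U|/m$ pieces.
\item Run the fine version of \Exh once, with $L=r$, on all picked candidates.
\item For each pair $(U,m)$, give every non-exceptional item of a piece the $r$ occurrences that Lemma~\ref{lem:exhaust}(2) assigns to it within the candidate of that piece.
Let $Z_f$ be the set of items given the occurrence $f$.
It has at most one item per piece, so $|Z_f|\le2|U|/m$.
\item Output all unions of at most $r$ sets $Z_f$ that belong to the same pair $(U,m)$.
\end{enumerate}
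\Slow applies \Refine to $\mathcal U_0$, and then once more to the resulting list $\mathcal U_1$.
It returns the set $E$ consisting of $E_1\cup\dots\cup E_s$ and the exceptional items of both calls.

\subsection{Proof for the Competitiveness of \Slow}

\begin{lemma}
\label{lem:goodround}
For every quiet candidate $H$, some round $t$ of the first stage has $N_{F_t}(H)\le c/r$ and $|H\cap(E_t\cup P_t)|\ge c/4$.
\end{lemma}

\begin{proof}
Fix a round $t$, and write $y(B)$ for the sum of $y_v$ over the distinct items of $B$.
The difference $y_u-z_u$ is the probability that $u$ lies in $\core_{F_t}(Y)$ or is matched to an unpopular item.
For $u\notin E_t$ we have $\tilde x_u=256\Pr[u\in\core_{F_t}(Y)]<1$.
By~\eqref{eq:end}, these core probabilities sum to at most $c/16$.
An unpopular item is matched to fewer than $r$ items of $Y$, and to none unless it hits $Y$.
Therefore
\[
\sum_{u\in X\setminus E_t}(y_u-z_u)\le c/16+r\,y(F_t).
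\]
Every $u\in X\setminus P_t$ has $y_u<c/(8n)$ or $y_u<2(y_u-z_u)$.
Summing $y_u$ over $X$ gives
\[
c\le y(E_t\cup P_t)+c/8+c/8+2r\,y(F_t).
\]
Let $n_t$ items join $W$ during the round.
Since these items receive no loss, we obtain
\begin{equation}
\label{eq:loss}
\sum_vy_v\ell_v\ge\frac{3c}{16r}-\frac{n_t}2.
\end{equation}

We now track $R^*=\min_\mu R(\mu)$.
Initially $R^*\ge-c\ln n$, by convexity.
Consider first the items present at the start of round $t$, and any distribution $\mu'$ with marginals $y'$.
As $y\ln y$ has derivative $-\infty$ at $0$, the optimality of $\mu$ implies that $y'_v=0$ whenever $y_v=0$.
On the other items, first-order optimality gives
\[
R(\mu')\ge R(\mu)+\sum_v\Bigl(y'_v\ln\frac{y'_v}{y_v}-y'_v+y_v\Bigr).
\]
The minimum of $y'\ell+y'\ln(y'/y)-y'+y$ over $y'\ge0$ is $y(1-e^{-\ell})$, which is at least $0.6\,y\ell$ for $0\le\ell\le1$.
Adding the losses thus raises $R^*$ by at least $0.6\sum_vy_v\ell_v$.
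Adding the terms of the $n_t$ new items then lowers it by at most $n_t/e$.
By~\eqref{eq:sizes}, $\sum_tn_t<2c$.
With~\eqref{eq:loss}, the final value satisfies
\[
R^*\ge\frac{cs}{10r}-c\ln n-2c.
\]

Let $h_t=|H\cap(E_t\cup P_t)|$.
The distribution concentrated on the quiet candidate $H$ shows that $R^*\le c/2+\sum_th_t/(4r)$.
By the choice of $s$,
\[
\sum_th_t\ge0.4\,cs-4rc(\ln n+3)\ge0.3\,cs.
\]
Fewer than $r\le s/120$ rounds have $N_{F_t}(H)>c/r$, and they contribute at most $cs/120$ to this sum.
One of the other rounds therefore has $h_t\ge c/4$.
\end{proof}

\begin{lemma}
\label{lem:refine}
Suppose that \Slow finishes.
Let $H$ be a quiet candidate and $H^*=H\setminus E$.
Let $U$ be in the input list of a call to \Refine, with $m=|U\cap H^*|\ge1$.
\begin{enumerate}
\item We have $|U|\ge m^2r/(4c)$.
\item If $r^2\le2c$, the output list contains a set $U'$ with $|U'|\le2r|U|/m$ and $|U'\cap H^*|\ge mr^2/(6c)$.
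\end{enumerate}
\end{lemma}

\begin{proof}
Consider the pair $(U,m)$.
Since $H$ is a candidate, the greedy cover leaves fewer than $m/2$ items of $U\cap H$ uncovered.
So at least $m/2$ items of $U\cap H^*$ lie in pieces.
Each of them gets $r$ occurrences, all among the fewer than $c$ that hit $H$.
Counting these incidences gives $mr/2\le c\cdot2|U|/m$, which is (1).

For (2), draw $r$ of the occurrences that hit $H$, independently and uniformly, and let $U'$ be the union of their sets $Z_f$.
Each of the above items lies in $U'$ with probability at least $1-e^{-r^2/c}\ge r^2/(3c)$.
Some outcome attains the expectation.
\end{proof}

\begin{theorem}
\label{thm:slow}
With no limit on running time, dependency-aware caching with bypassing has a randomized algorithm that is $O(k^{1/5}\log k)$-competitive against the oblivious adversary on every DAG.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to show that \Slow is an $O(r\log k)$-search.
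It uses randomness only for the samples inside rounds.
A pair $(U,m)$ has at most $rn$ nonempty sets $Z_f$ and at most $n$ pieces.
Hence $|\mathcal U_0|\le s(n+1)^r$ and $|\mathcal U_1|\le|\mathcal U_0|\,c\,(rn+1)^r$, and each call to \Exh receives $k^{O(r)}$ sets.
By Lemma~\ref{lem:exhaust}, the search plays $O(r\log k)$ rounds in total.
All of them are fine, so its expected cost is $O(cr\log k)$.
Also, $|E|\le256cs+128c=O(cr\log k)$.

Suppose that the search finishes and that a quiet candidate $H$ has $|H\cap E|<c/8$.
Let $H^*=H\setminus E$ and take the round $t$ of Lemma~\ref{lem:goodround}.
Then $|H^*\cap P_t|\ge c/8$.
By Lemma~\ref{lem:classes}, these items lie in $q\le2c/r^2$ classes, each of size at most $17nr/c$.
As $q\ge1$, we have $r^2\le2c$.

If $q>r$, let $U\in\mathcal U_0$ be the union of the $r$ classes with the most items of $H^*$.
Then
\[
|U|\le17nr^2/c,\qquad |U\cap H^*|\ge\frac rq\cdot\frac c8\ge\frac{r^3}{16}.
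\]
Lemma~\ref{lem:refine}(1) gives $r^5\le17\cdot1024\,n$.

If $q\le r$, let $U\in\mathcal U_0$ be the union of all $q$ classes.
Then $|U|\le34n/r$ and $|U\cap H^*|\ge c/8$.
Lemma~\ref{lem:refine}(2) gives a set $U'\in\mathcal U_1$ with
\[
|U'|\le544n/c,\qquad |U'\cap H^*|\ge r^2/48.
\]
Lemma~\ref{lem:refine}(1), applied to $U'$ in the second call, gives $r^5\le544\cdot9216\,n$.

Since $n\le2k$, both cases yield $r^5<1.1\cdot10^7k$.
This contradicts $r^5\ge30^5k=2.43\cdot10^7k$.
\end{proof}

\section{Conclusions and Future Directions}

Under Conjecture~\ref{conj}, the optimal exponent for efficient dependency-aware caching with bypassing is $1/4$, and unlimited computation improves the ratio by a polynomial factor.

The optimal ratio without a time limit remains open, as we prove no unconditional lower bound beyond the $\Omega(\log k)$ inherited from paging.
Our efficient algorithm examines $k^{O(1/\varepsilon)}$ sets, and we have not evaluated it empirically.
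A version fast enough for a network controller would be valuable, as would an extension to the rule updates of~\cite{TreeCaching}.

\begin{thebibliography}{99}

\bibitem{BCCFV}
A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan.
Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph.
In \emph{STOC}, 2010.

\bibitem{TreeCaching}
M.~Bienkowski, J.~Marcinkowski, M.~Pacut, S.~Schmid, and A.~Spyra.
Online tree caching.
In \emph{SPAA}, 2017. Extended version, with B.~Tang: arXiv:1602.08563.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{CDM}
E.~Chlamt\'a\v{c}, M.~Dinitz, and Y.~Makarychev.
Minimizing the union: tight approximations for small set bipartite vertex expansion.
In \emph{SODA}, 2017. arXiv:1611.07866.

\bibitem{Dallot}
J.~Dallot, A.~Jafari Fesharaki, M.~Pacut, and S.~Schmid.
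Dependency-aware online caching.
arXiv:2401.17146, 2024.

\bibitem{DMW}
A.~Dhawan, C.~Mao, and A.~S. Wein.
Detection of dense subhypergraphs by low-degree polynomials.
arXiv:2304.08135, 2023.

\bibitem{Epstein}
L.~Epstein, C.~Imreh, A.~Levin, and J.~Nagy-Gy\"orgy.
Online file caching with rejection penalties.
\emph{Algorithmica}, 71(2), 2015.

\bibitem{Fiat}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
Competitive paging algorithms.
\emph{Journal of Algorithms}, 12(4), 1991.

\bibitem{CacheFlow}
N.~Katta, O.~Alipourfard, J.~Rexford, and D.~Walker.
CacheFlow: dependency-aware rule-caching for software-defined networks.
In \emph{SOSR}, 2016.

\bibitem{KWK}
W.~M. Koolen, M.~K. Warmuth, and J.~Kivinen.
Hedging structured concepts.
In \emph{COLT}, 2010.

\bibitem{Korman}
S.~Korman.
On the use of randomization in the online set cover problem.
Master's thesis, Weizmann Institute of Science, 2004.

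\bibitem{LW}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2), 1994.

\bibitem{Picard}
J.-C. Picard.
Maximal closure of a graph and applications to combinatorial problems.
\emph{Management Science}, 22(11), 1976.

\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2), 1985.

\end{thebibliography}

\end{document}
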